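# The One-Inclusion Graph Bound Can Be Approached in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The One-Inclusion Graph Algorithm learns a class of VC-dimension $d$ from $m$ examples with mistake probability at most $d/(m+1)$. Li, Long and Srinivasan proved that the constant in this bound cannot be improved. The algorithm, however, takes time exponential in $d$. We show that, for each fixed $\epsilon>0$, mistake probability $d/(m+1)+\epsilon$ can be achieved in polynomial time, with an exponent independent of $d$, given only a test of whether a sample is consistent with the class. More generally, any monotone leave-one-out mistake bound that is achievable at all, and that can be evaluated efficiently, can be achieved efficiently up to $\epsilon$ per example.

**Key Words and Phrases:** Computational learning, Consistency oracle, Leave-one-out error, One-Inclusion Graph Algorithm, Prediction model.

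## I INTRODUCTION

A learner in the prediction model [1] receives $m$ independent random points labeled by an unknown member of a class $\mathcal F$, and must label one more. Write $p(d,m)$ for the smallest mistake probability that can be guaranteed for all classes of VC-dimension $d$. Haussler, Littlestone and Warmuth [1] proved that $p(d,m)\le d/(m+1)$. Li, Long and Srinivasan [2] proved that $p(d,m)\ge(1-o(1))d/m$ as $m/d\to\infty$.

The upper bound comes from orienting a graph that can have more than $2^d$ vertices. This leaves open whether the optimal constant is available to an efficient learner, even when it is easy to fit the data.

Predicting with an arbitrary consistent function gives error $O((d/m)\log(m/d))$ [1]. Majority votes of consistent functions give $O(d/m)$ [3, 4, 5, 6], but none of these analyses gives the constant 1. The closest earlier work is that of Daskalakis and Golowich [7]. They used a yes/no consistency test to run random walks on the one-inclusion graph. This yields an efficient predictor with an inverse polynomial advantage over guessing, which they then boost.

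Here we show that the same test suffices for the full bound. For each fixed $\epsilon>0$, one polynomial-time algorithm has mistake probability at most
$$\frac d{m+1}+\epsilon$$
for every class and every $m$ (Theorem 8). Together with [2], this comes within any prescribed factor greater than 1 of $p(d,m)$ at every sufficiently large fixed ratio $m/d$.

The result follows from a theorem that does not mention the VC-dimension. Suppose that some rule, of any complexity, meets a monotone bound on its leave-one-out mistakes. Then an efficient algorithm can nearly meet the bound just by evaluating it (Theorem 2). For sequential prediction, a principle of this kind goes back to Cover [8], and random playout makes it efficient [9]. It requires that changing one label change the bound by at most one. We need no such condition. This is essential, since one changed label can make a sample inconsistent. For a lower bound on oracle-efficient learners in the sequential setting, see Wu [10].

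The result has two limitations. The exponent of the polynomial is very large, namely $\exp(O(\epsilon^{-17}))$. Also, the error term is additive, so we obtain a factor close to 1 in polynomial time only when $m/d$ is bounded. We do not know whether the second restriction can be removed.

The algorithm assigns weights to partial labelings, in the spirit of multiplicative weights [11]. A labeling gains weight when the current forecast predicts it badly. The existence of a good rule keeps the total weight small, so the true labeling cannot gain weight for long. The obstacle is that updating the weights calls for a sum of exponentially many terms. Our main tool is a sampling procedure, guided by a few true labels, that in expectation either recovers enough of this sum or improves the forecast. It draws on the hybrid argument [12], bits-back coding [13], and the updates used for multicalibration [14].

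## II PRELIMINARIES

Let $X$ be a countable set and $\mathcal F$ a class of functions from $X$ to $\{0,1\}$. Its VC-dimension is the largest size of a subset of $X$ on which $\mathcal F$ induces all labelings. In the prediction model, $x_1,\dots,x_{m+1}$ are independent draws from an unknown distribution $D$. The learner sees these points and the values of an unknown $f\in\mathcal F$ on the first $m$, and guesses $f(x_{m+1})$.

A *consistency oracle* takes a list of labeled points and reports whether some member of $\mathcal F$ agrees with all of them. An oracle call counts as one step of computation.

A *pattern* is an element $z\in\{0,1,*\}^n$. Its domain is $\mathrm{dom}(z)=\{i:z_i\ne *\}$, and $|z|=|\mathrm{dom}(z)|$. We write $z_S$ for the result of erasing (replacing by $*$) the entries outside $S$. We write $u\cup c$ for the combination of two patterns with disjoint domains. A function $B$ on patterns is *monotone* if $B(z_S)\le B(z)$ for all $z$ and $S$.

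A *rule* $A$ assigns a number $A(z,i)\in[0,1]$ to each pattern $z$ and each $i\notin\mathrm{dom}(z)$. This number is its probability of predicting 1 at position $i$. Its expected number of leave-one-out mistakes on $z$ is
$$\mathrm{loo}(A,z)=\sum_{i\in\mathrm{dom}(z)}\bigl|A(z_{\mathrm{dom}(z)\setminus\{i\}},i)-z_i\bigr|.$$

We will use the one-inclusion graph bound in the following form. It is obtained by orienting the graph of each coordinate projection of $H$.

**Lemma 1 ([1])** *If $H\subseteq\{0,1\}^n$ has VC-dimension at most $d$, there is a rule $A$ such that $\mathrm{loo}(A,y_S)\le d$ for all $y\in H$ and $S\subseteq\{1,\dots,n\}$.*

Finally, let $\phi(t)=t\ln t-t+1$ for $t>0$. This function is nonnegative and convex, so its tangent at $t_0>0$ gives
$$\phi(t)\ge(t-t_0)\ln t_0. \tag{1}$$

## III THE LEAVE-ONE-OUT ALGORITHM

Most of our work goes into the following theorem. We apply it to learning in Section IV.

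**Theorem 2** *For each $\epsilon\in(0,1)$ there is a randomized oracle algorithm with the following property. Let $B:\{0,1,*\}^n\to\{0,\dots,n\}$ be monotone, let $\Delta\ge0$, and suppose that some rule $A$ satisfies*
$$\mathrm{loo}(A,z)\le B(z)+\Delta\quad\text{for every pattern } z.$$
*Then the rule $A'$ that the algorithm computes with oracle $B$ satisfies*
$$\mathrm{loo}(A',y)\le B(y)+\Delta+\epsilon n\quad\text{for every } y\in\{0,1\}^n.$$
*The algorithm is given neither $A$ nor $\Delta$. Its running time is bounded by a polynomial in $n$ of degree $\exp(O(\epsilon^{-17}))$.*

We first describe and analyze an idealized algorithm that computes expectations exactly. Lemma 7 then replaces the expectations by sample averages.

**Parameters.** Let $\gamma=1/\lceil 11/\epsilon\rceil$, so that $\gamma<1/10$, and set
$$\kappa=\gamma^2,\qquad J=\gamma^{-6},\qquad \theta=\frac1{4J},\qquad \zeta=\gamma^{11},$$
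$$M=3^{1/(\theta\zeta)},\qquad s=\frac{\zeta}{2M},\qquad K=M^2\gamma^{-27},\qquad \beta=\frac1{2K}.$$
Also set
$$h_k=\gamma(1-\beta)^k,\qquad \rho=1-(1-\beta)^J,\qquad \sigma=1-(1-\beta)^{J-1},\qquad \alpha=1-\frac\sigma\rho.$$
None of these depends on $n$. For $0\le k\le K$ we have $(1-\beta)^k\ge1/2$. Since $J\le K$, $\rho=\beta\sum_{j<J}(1-\beta)^j$ and $\rho-\sigma=\beta(1-\beta)^{J-1}$, it follows that
$$\frac\gamma2\le h_k\le\gamma\quad(0\le k\le K),\qquad K\rho\ge\frac J4,\qquad 2\theta\le\alpha\le\frac1J. \tag{2}$$

A *forecast* is a vector $\pi\in[\zeta,1-\zeta]^n$ whose entries are multiples of $s$. The numbers $\zeta$, $1/2$ and $1-\zeta$ are all such multiples. Write $\pi_i(1)=\pi_i$ and $\pi_i(0)=1-\pi_i$. Let $\hat\pi_i$ be 1 if $\pi_i\ge1/2$, and 0 otherwise.

**The sweep.** Our basic subroutine has four inputs:

- a *score* $V$, which is any real function on patterns;
- a pattern $u$, called the *base*;
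- a pattern $w$, called the *guide*, whose domain lies in $I=\{1,\dots,n\}\setminus\mathrm{dom}(u)$;
- a forecast $\pi$.

Its purpose is to find a good lower estimate of the logarithm of
$$Z(V,u)=\sum_{c\in\{0,1,*\}^I}\sigma^{|c|}(1-\sigma)^{|I|-|c|}e^{V(u\cup c)}.$$

Let $P$ be the product distribution on $\{0,1,*\}^I$ with $P_i(*)=1-\sigma$ and $P_i(v)=\sigma\pi_i(v)$ for $v\in\{0,1\}$. Put
$$G(c)=V(u\cup c)-\sum_{i\in\mathrm{dom}(c)}\ln\pi_i(c_i),$$
so that $Z(V,u)=\sum_cP(c)e^{G(c)}$. Let $\tilde w$ be obtained by erasing each entry of $w$ independently with probability $\alpha$.

The sweep builds a pattern $c$ and a new forecast $\pi'$, which is initially equal to $\pi$. It visits the positions $i\in I$ in increasing order, and at each does the following.

1. For $v\in\{0,1,*\}$, compute $G_i(v)=\mathbf E_{\tilde w}\,G(c_{<i},v,\tilde w_{>i})$. This expectation is over the erasures only. Put
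$$a_i(v)=\theta\bigl(G_i(v)-G_i(*)\bigr),\qquad N_i=\sum_vP_i(v)e^{a_i(v)},\qquad r_i(v)=\frac{e^{a_i(v)}}{N_i}.$$
2. Draw $c_i$ from the distribution $q_i(v)=P_i(v)r_i(v)$. Record
$$\mathrm{KL}_i=\sum_vq_i(v)\ln r_i(v)=\sum_vP_i(v)\phi(r_i(v)).$$
3. Let $\bar r_i(v)=\min\{r_i(v),M\}$ and $g_i=(\bar r_i(1)-\bar r_i(0))/M\in[-1,1]$. Call $i$ *blocked* if $\pi_i+s\,\mathrm{sign}(g_i)\notin[\zeta,1-\zeta]$. If $i$ is not blocked, then with probability $|g_i|$, using a fresh coin, set $\pi'_i=\pi_i+s\,\mathrm{sign}(g_i)$.

The sweep returns $\pi'$ and the number
$$\Gamma=G(c)-\sum_{i\in I}\mathrm{KL}_i.$$

**Lemma 3** *For all inputs, $\mathbf E\,\Gamma\le\ln Z(V,u)$.*

**Proof:** Let $L=\sum_i\ln r_i(c_i)$, so that $\mathbf EL=\mathbf E\sum_i\mathrm{KL}_i$. The sweep produces $c$ with probability $P(c)e^L$. Hence $\mathbf E\,e^{G(c)-L}=Z(V,u)$, and Jensen's inequality applies. □

The next lemma is the key step. It assumes nothing about the score.

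**Lemma 4** *Fix $V$, $u$, $\pi$ and $y\in\{0,1\}^n$. Let $W$ and $W'$ be random subsets of $I$ that contain each position independently with probabilities $\rho$ and $\sigma$, respectively. If the guide is $w=y_W$, then*
$$\mathbf E\,\Gamma\ge\mathbf E\,G(y_{W'})-\frac\sigma\theta\left(\frac{M^2}\zeta\,\mathbf E\bigl(\|y-\pi\|_2^2-\|y-\pi'\|_2^2\bigr)+3\zeta n\right).$$

**Proof:** Just before position $i$ is processed, the average of $G(c_{<i},\tilde w_{\ge i})$ over the erasures is $\alpha G_i(*)+(1-\alpha)G_i(w_i)$. Just afterwards, the average of $G(c_{\le i},\tilde w_{>i})$ is $G_i(c_i)$. The change, multiplied by $\theta$, is
$$a_i(c_i)-(1-\alpha)a_i(w_i).$$
These changes telescope. Moreover, $a_i(c_i)=\ln r_i(c_i)+\ln N_i$, and $\tilde w$ is distributed as $y_{W'}$ because $\sigma=(1-\alpha)\rho$. With $L$ as in the previous proof, we get
$$\theta\bigl(\mathbf EG(c)-\mathbf EG(y_{W'})\bigr)=\mathbf EL+\mathbf E\sum_i\ln N_i-(1-\alpha)\,\mathbf E\sum_ia_i(w_i). \tag{3}$$

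The last term needs care, since $w_i$ has influenced the choice of $c_{<i}$. Let
$$N'_i=1-\rho+\rho e^{a_i(y_i)}.$$
For a *fixed* $c$, the function $a_i$ depends on $w$ only through $w_{>i}$. We may therefore average over the independent entries of $w$ in increasing order of position, and find that
$$\mathbf E_w\prod_i\frac{e^{a_i(w_i)}}{N'_i}=1\quad\text{for every fixed }c.$$
In the actual experiment, the pair $(w,c)$ has probability $\mathbf{Pr}(w)P(c)e^L$. Thus $\mathbf E\bigl(e^{-L}\prod_ie^{a_i(w_i)}/N'_i\bigr)=1$, and Jensen's inequality gives
$$\mathbf E\sum_ia_i(w_i)\le\mathbf EL+\mathbf E\sum_i\ln N'_i. \tag{4}$$
Substitute (4) in (3), and subtract $\theta\,\mathbf EL$ from both sides. Since $\mathbf EL=\mathbf E\sum_i\mathrm{KL}_i\ge0$ and $\alpha-\theta\ge\theta$, we obtain
$$\theta\bigl(\mathbf E\Gamma-\mathbf EG(y_{W'})\bigr)\ge-\mathbf E\sum_i\bigl((1-\alpha)\ln N'_i-\ln N_i-\theta\,\mathrm{KL}_i\bigr). \tag{5}$$

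We bound each summand for fixed $w$ and $c$. By the concavity of the logarithm, and then by $\ln t\le t-1$,
$$(1-\alpha)\ln N'_i-\ln N_i\le\ln\frac{1-\sigma+\sigma e^{a_i(y_i)}}{N_i}\le\sigma\Bigl(r_i(y_i)-\sum_{v\in\{0,1\}}\pi_i(v)r_i(v)\Bigr).$$
Also $\mathrm{KL}_i\ge\sigma\pi_i(y_i)\phi(r_i(y_i))$. So the $i$th summand in (5) is at most $\sigma R_i$, where
$$R_i=r_i(y_i)-\sum_{v\in\{0,1\}}\pi_i(v)r_i(v)-\theta\,\pi_i(y_i)\,\phi(r_i(y_i)).$$
Let $\delta_i$ be the expectation of $(y_i-\pi_i)^2-(y_i-\pi'_i)^2$ over the coin of Step 3. The lemma will follow from (5) once we show that
$$R_i\le\frac{M^2}\zeta\,\delta_i+3\zeta. \tag{6}$$

Apply (1) with $t_0=M$. Since $1/\ln M\le\theta\zeta\le\theta\pi_i(y_i)$, it gives
$$r_i(y_i)-\bar r_i(y_i)\le\theta\,\pi_i(y_i)\,\phi(r_i(y_i)).$$
Using also $r_i\ge\bar r_i$, we get
$$R_i\le\bar r_i(y_i)-\sum_{v\in\{0,1\}}\pi_i(v)\bar r_i(v)=Mg_i(y_i-\pi_i). \tag{7}$$

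If $i$ is not blocked, then $\delta_i=2sg_i(y_i-\pi_i)-s^2|g_i|$. By (7),
$$R_i\le\frac M{2s}\,\delta_i+\frac{Ms}2=\frac{M^2}\zeta\,\delta_i+\frac\zeta4,$$
which implies (6).

If $i$ is blocked, then $\delta_i=0$. When $g_i(y_i-\pi_i)\le0$, (6) follows from (7). Otherwise the blocked move was towards $y_i$, so $\pi_i(y_i)=1-\zeta$. Then (1) with $t_0=e$, together with $\zeta\le\theta(1-\zeta)$, gives
$$R_i\le\zeta r_i(y_i)-\theta(1-\zeta)\phi(r_i(y_i))\le e\zeta.$$
This proves (6) in all cases. □

**The scores and forecasts.** Give each position $i$ an independent random *stamp* $\tau_i\in\{0,1,2,\dots\}$ with $\mathbf{Pr}(\tau_i>k)=h_k$. Let
$$S_k=\{i:\tau_i\le k\},\qquad W_k=S_{k+J}\setminus S_k,\qquad \lambda_k=\frac{\rho h_k}{1-h_k}.$$
Given $S_0,\dots,S_k$, each position outside $S_k$ lies independently in $W_k$ with probability $\rho$. Likewise, each lies independently in $S_{k+J-1}$ with probability $\sigma$.

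We define deterministic scores $V_0,\dots,V_K$ recursively, starting from $V_0\equiv0$. Suppose that $V_0,\dots,V_k$ are defined. Given the stamps and a labeling $z$ of $S_{k+J}$, consider the following experiment.

The forecasts $\pi^0,\dots,\pi^{J-1}$ have all entries equal to $1/2$. For $j=0,\dots,k$, *round $j$* is a sweep with score $V_j$, base $z_{S_j}$, guide $z_{W_j}$ and forecast $\pi^j$. Its outputs are named $\pi^{j+J}$ and $\Gamma_j$. Note that $\pi^j$ depends only on $S_0,\dots,S_j$, the labels on $S_j$, and coin flips.

The *payoff* of round $k$ is
$$Y_k=\Gamma_k+\sum_{i\in W_k}\Bigl(\ln\pi^k_i(z_i)+\kappa\,|\hat\pi^k_i-z_i|\Bigr)-\kappa\lambda_kB(z). \tag{8}$$
For every pattern $z$, define
$$V_{k+1}(z)=\mathbf E\bigl(Y_k\mid S_{k+J}=\mathrm{dom}(z)\bigr),$$
where the experiment is run with the labels $z$. The last term of (8) is the only place where the oracle is used.

**The algorithm.** Suppose all entries of $y$ except $y_i$ are given. Choose $k\in\{0,\dots,K-1\}$ with probability proportional to $h_k$. Draw the stamps conditioned on $\tau_i>k$. Compute $\pi^k$ from the labels $y_{S_k}$, and predict $\hat\pi^k_i$.

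The expected number of leave-one-out mistakes of this algorithm on $y$ is
$$\frac{\sum_{k<K}h_k\mathcal E_k}{\sum_{k<K}h_k},\qquad\text{where}\quad\mathcal E_k=\sum_{i=1}^n\mathbf{Pr}\bigl(\hat\pi^k_i\ne y_i\mid\tau_i>k\bigr). \tag{9}$$

To bound (9), we compare the total weight of all labelings with the score of the true one. Define
$$Z_k=\mathbf E\sum_{z:\,\mathrm{dom}(z)=S_{k+J-1}}e^{V_k(z)},\qquad\bar V_k=\mathbf E\,V_k(y_{S_{k+J-1}}).$$
Then $Z_0\le2^n$ and $\bar V_0=0$, and Jensen's inequality gives $\bar V_k\le\ln Z_k$. Conditioning on $S_k$ shows that
$$Z_k=\mathbf E\sum_{u:\,\mathrm{dom}(u)=S_k}Z(V_k,u). \tag{10}$$

**Lemma 5** *For $0\le k<K$, $\ \ln Z_{k+1}\le\ln Z_k+\kappa\lambda_k\Delta+\kappa^2\rho n$.*

**Proof:** Fix $z$, and condition on $S_{k+J}=\mathrm{dom}(z)$. The positions in $\mathrm{dom}(z)$ now fall independently into $W_k$ or $S_k$, with odds $(h_k-h_{k+J})/(1-h_k)=\lambda_k$. Therefore
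$$\mathbf E\sum_{i\in W_k}|A(z_{S_k},i)-z_i|=\lambda_k\,\mathbf E\,\mathrm{loo}(A,z_{S_k})\le\lambda_k\bigl(B(z)+\Delta\bigr), \tag{11}$$
where the inequality uses the monotonicity of $B$. For $i\notin S_k$ and $v\in\{0,1\}$, put
$$\psi_i(v)=|\hat\pi^k_i-v|-|A(z_{S_k},i)-v|.$$
By (8), (11) and Lemma 3, still under the same conditioning,
$$V_{k+1}(z)\le\kappa\lambda_k\Delta+\mathbf E\ln\Bigl(Z(V_k,z_{S_k})\prod_{i\in W_k}\pi^k_i(z_i)e^{\kappa\psi_i(z_i)}\Bigr).$$
Apply Jensen's inequality, exponentiate, sum over the labelings $z$ of $S_{k+J}$, and average over $S_{k+J}$.

Both $\pi^k$ and $\psi$ are determined by $S_0,\dots,S_k$, the pattern $u=z_{S_k}$, and coin flips. We may hold these fixed while we average over $W_k$ and sum over its labels. The result is
$$Z_{k+1}\le e^{\kappa\lambda_k\Delta}\;\mathbf E\sum_{u:\,\mathrm{dom}(u)=S_k}Z(V_k,u)\prod_{i\notin S_k}\Bigl(1-\rho+\rho\sum_{v\in\{0,1\}}\pi^k_i(v)e^{\kappa\psi_i(v)}\Bigr).$$
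Let $t=|A(u,i)-\hat\pi^k_i|\in[0,1]$. Then $\psi_i$ equals $-t$ at the label $\hat\pi^k_i$, which has forecast probability at least $1/2$, and equals $t$ at the other label. So the innermost sum is at most $\cosh\kappa\le1+\kappa^2$. The product is then at most $e^{\kappa^2\rho n}$, and (10) completes the proof. □

Let $\Phi_k=\mathbf E\|y-\pi^k\|_2^2$, where the forecasts are computed from the labels $y$.

**Lemma 6** *For $0\le k<K$,*
$$\bar V_{k+1}\ge\bar V_k+\kappa\rho h_k\mathcal E_k-\kappa\lambda_kB(y)-\alpha\rho n\ln\frac1\zeta-\frac\sigma\theta\left(\frac{M^2}\zeta(\Phi_k-\Phi_{k+J})+3\zeta n\right).$$

**Proof:** We have $\bar V_{k+1}=\mathbf EY_k$, where the stamps are unconditioned and $z=y_{S_{k+J}}$. Given $S_0,\dots,S_k$ and $\pi^k$, the guide of round $k$ has the distribution required by Lemma 4, and $S_{k+J-1}\setminus S_k$ is distributed as $W'$. Hence
$$\mathbf E\,\Gamma_k\ge\bar V_k-\sigma\,\mathbf E\sum_{i\notin S_k}\ln\pi^k_i(y_i)-\frac\sigma\theta\left(\frac{M^2}\zeta(\Phi_k-\Phi_{k+J})+3\zeta n\right).$$
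The sum in (8) has expectation
$$\rho\,\mathbf E\sum_{i\notin S_k}\ln\pi^k_i(y_i)+\kappa\rho h_k\mathcal E_k.$$
Add the two, and use $\rho-\sigma=\alpha\rho$, $\ \pi^k_i(y_i)\ge\zeta$ and $B(z)\le B(y)$. □

**Lemma 7** *The idealized algorithm can be simulated, changing its probability of predicting 1 by at most $\gamma$, in time polynomial in $n$ of degree $O(K^2)$.*

**Proof:** In this proof $C$, and the constants hidden by $O(\cdot)$ outside exponents, may depend on $\gamma$ but on nothing else.

Every $P_i(v)$ is at least $\sigma\zeta$, so $0\le\mathrm{KL}_i\le\ln(1/(\sigma\zeta))$. Thus $Y_k$ is one value of $V_k$ plus terms of total size $O(n)$. It follows that $|V_k|=O(n)$ for all $k\le K$.

Next, $q_i$, $\mathrm{KL}_i$ and the probabilities of the moves in Step 3 are $O(1)$-Lipschitz functions of the three numbers $G_i(v)$. Indeed, the derivatives of $q_i$ with respect to the $a_i(v)$ are at most 1 in absolute value, and $r_i=q_i/P_i$. The derivative of $\mathrm{KL}_i$ with respect to $a_i(v)$ is $q_i(v)(\ln r_i(v)-\mathrm{KL}_i)$, which is bounded.

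For $\xi\in(0,1)$, we construct by induction on $k$ a procedure $\mathrm{Est}_k(z,\xi)$. Its output will always be $O(n)$ in absolute value, and will have expectation within $\xi$ of $V_k(z)$. The procedure $\mathrm{Est}_0$ returns 0.

To run $\mathrm{Est}_{k+1}(z,\xi)$, put $\xi'=\xi/(Cn^2)$. Draw stamps for $\mathrm{dom}(z)$, each conditioned to be at most $k+J$. Carry out rounds $0,\dots,k$ and return the payoff, with two changes.

- In round $j$, estimate each $G_i(v)$ by an average of $\lceil(n/\xi')^2\rceil$ independent trials. Each trial draws its own erasures and uses $\mathrm{Est}_j(\cdot,\xi')$ in place of $V_j$.
- For the value of $V_k$ that occurs in $\Gamma_k$, use one call of $\mathrm{Est}_k(\cdot,\xi')$.

Each estimate of $G_i(v)$ has expected absolute error $O(\xi')$. Couple this run with the ideal one. As long as their choices of $c_i$ and $\pi'_i$ have agreed, the Lipschitz bounds let the next choices agree except with probability $O(\xi')$. The next values of $\mathrm{KL}_i$ then differ by $O(\xi')$ in expectation.

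There are $O(n)$ steps, and both outputs are $O(n)$ in absolute value. So the bias is $O(n^2\xi')$, which is at most $\xi$ if $C$ is large enough. Rounding all arithmetic and all sampling probabilities to $O(\log(n/\xi'))$ bits adds errors of the same order.

This procedure makes $O(n^7/\xi^2)$ recursive calls. The recursion has depth at most $K$, and the accuracy parameter shrinks by a factor $Cn^2$ per level. The total time is therefore $(Cn/\xi)^{O(K^2)}$. The same coupling, with $\xi=\gamma$, produces $\pi^k$ to within total variation distance $\gamma$. □

**Proof of Theorem 2:** We may assume $B(y)+\Delta\le n$, as otherwise there is nothing to prove. Sum Lemmas 5 and 6 over $k<K$. Use $\bar V_K\le\ln Z_K$, $\ \ln Z_0\le n$, $\ \sigma\le\rho$, and
$$\sum_{k<K}(\Phi_k-\Phi_{k+J})\le\sum_{k<J}\Phi_k=\frac{Jn}4.$$
This gives
$$\kappa\rho\sum_{k<K}h_k\left(\mathcal E_k-\frac{B(y)+\Delta}{1-h_k}\right)\le K\rho n\left(\frac1{K\rho}+\kappa^2+\alpha\ln\frac1\zeta+\frac{3\zeta}\theta+\frac{M^2J}{4\theta\zeta K}\right).$$
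By (2) and the choice of parameters, the five terms in the last parentheses are at most
$$4\gamma^6,\qquad\gamma^4,\qquad11\gamma^6\ln(1/\gamma),\qquad12\gamma^5,\qquad\gamma^4.$$
Since $\gamma<1/10$, they sum to at most $4\gamma^4$. Now divide by $\kappa\rho\sum_{k<K}h_k\ge K\rho\gamma^3/2$. We find that (9) is at most
$$\frac{B(y)+\Delta}{1-\gamma}+8\gamma n\le B(y)+\Delta+10\gamma n.$$
The simulation of Lemma 7 adds at most $\gamma n$, and $11\gamma\le\epsilon$. Finally, $K^2=\exp(O(\epsilon^{-17}))$. □

## IV CONSEQUENCES FOR LEARNING

We now return to the prediction model.

**Theorem 8** *For each $\epsilon\in(0,1)$ there is a randomized algorithm that uses a consistency oracle, runs in time polynomial in $m$, and has the following property. For every class $\mathcal F$ of VC-dimension $d$, every $f\in\mathcal F$ and every $D$, its probability of a mistake is at most*
$$\frac d{m+1}+\epsilon.$$
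*Neither the algorithm nor the polynomial depends on $\mathcal F$ or $d$.*

**Proof:** Let $n=m+1$, and assign the $n$ points to the positions $1,\dots,n$ in uniformly random order. Let $H\subseteq\{0,1\}^n$ be the set of labelings induced by $\mathcal F$. Its VC-dimension is at most $d$, even if some points coincide.

Set $B(z)=0$ if $z$ extends to a member of $H$, and $B(z)=n$ otherwise. This function is monotone, and one call to the consistency oracle evaluates it. Since $\mathrm{loo}(A,z)\le n$ always holds, the rule of Lemma 1 satisfies $\mathrm{loo}(A,z)\le B(z)+d$ for every $z$.

The true labeling $y$ has $B(y)=0$. By Theorem 2, the algorithm makes at most $d+\epsilon n$ leave-one-out mistakes on $y$ in expectation. Given the arranged points, the position of $x_{m+1}$ is uniform. Dividing by $n$ proves the theorem. □

The VC-dimension entered only through Lemma 1. If a particular class admits rules that satisfy the conclusion of that lemma with a smaller number in place of $d$, then Theorem 8 holds with that number, for the same algorithm.

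Theorem 2 also applies to samples that no concept fits. Suppose an oracle returns $\mathrm{opt}(z)$, the least number of disagreements between $z$ and a member of $\mathcal F$. Let $\varphi:\{0,\dots,n\}\to\{0,\dots,n\}$ be any given nondecreasing function. If some rule satisfies $\mathrm{loo}(A,z)\le\varphi(\mathrm{opt}(z))$ for all $z$, then taking $B=\varphi\circ\mathrm{opt}$ achieves $\varphi(\mathrm{opt}(y))+\epsilon n$ in polynomial time.

Finally, we convert Theorem 8 to a high-probability bound. The argument, which uses a forward and a backward martingale, is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [15]. The error of a randomized hypothesis is its probability of a mistake over a fresh point and its own coins.

**Theorem 9** *Fix $\epsilon\in(0,1/2]$. From $m$ examples and a consistency oracle, one can construct a randomized hypothesis, computable in polynomial time, whose error is at most $d/m+4\epsilon$ with probability at least $1-2\exp(-\epsilon^3m/2)$ over the examples.*

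**Proof:** We may assume $d\le m$. Let $\ell=\lceil\epsilon m\rceil$. On each input, the hypothesis picks $t$ uniformly from $\{m-\ell+1,\dots,m\}$ and runs the algorithm of Theorem 8 on the first $t-1$ examples.Let $U_t\in[0,1]$ be the probability, over its coins, that this algorithm errs on $x_t$. The error of the hypothesis is
$$\frac1\ell\sum_t\mathbf E(U_t\mid x_1,\dots,x_{t-1}).$$
By the Azuma–Hoeffding inequality, this exceeds $\ell^{-1}\sum_tU_t+\epsilon/2$ with probability at most $\exp(-\epsilon^2\ell/2)$.

Now reveal the sample backwards. Condition on the multiset $\{x_1,\dots,x_t\}$ and on $x_{t+1},\dots,x_m$. These determine $U_{t+1},\dots,U_m$, because the algorithm arranges its input points at random. They leave $x_t$ uniform in the multiset. By the leave-one-out bound in the proof of Theorem 8, the conditional mean of $U_t$ is at most $d/t+\epsilon$. As $t\ge(1-\epsilon)m$, this is at most $d/m+3\epsilon$.

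A second application of the Azuma–Hoeffding inequality gives $\ell^{-1}\sum_tU_t\le d/m+7\epsilon/2$, except with probability $\exp(-\epsilon^2\ell/2)$. The two bounds together prove the theorem. □

In particular, fix a target error $\epsilon_0>0$, a confidence level less than 1, and $\eta>0$. Whenever consistency can be tested in polynomial time, a class of VC-dimension $d$ can be learned to error $\epsilon_0$ in polynomial time from $(1+\eta)d/\epsilon_0+O(1)$ examples.
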